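# The Critical Step-Size of Adaptive Networks under Subspace Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion strategies for subspace-constrained learning are known to be stable when the step-size $\mu$ is small enough. This paper asks how large $\mu$ can be when the designer chooses the best combination matrix that the topology allows. Let $\delta$ bound the curvature of the costs. For consensus problems the answer is $2/\delta$ on every connected graph. We show that, under subspace constraints, the possible values of the critical step-size are exactly those in $(0,1/\delta]\cup\{2/\delta\}$. The isolated value occurs if, and only if, a Hermitian combination matrix exists. For real weights, the critical step-size can be doubly exponentially small in the number of agents, even with a subspace of bounded dimension and fixed, well-conditioned quadratic costs. Finally, designing weights for a target step-size $c/\delta$ is a convex problem when $c\ge1$, and is NP-hard, for real weights, for every fixed $c<1$. In particular, it is NP-hard to decide whether a real combination matrix exists at all.

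## I. Introduction

Multitask networks allow agents to learn distinct but related parameter vectors from streaming data. In the formulation of Nassif, Vlaski, and Sayed [1], [2], agent $k$ has a convex cost $J_k$ and a parameter vector $w_k$ of size $M_k$. The $N$ agents seek

$$
w^o=\arg\min_{w}\ \sum_{k=1}^N J_k(w_k)\quad\text{subject to}\quad w=\mathrm{col}\{w_1,\dots,w_N\}\in\mathcal R(\mathcal U),\tag{1}
$$

where $\mathcal U$ is an $M\times P$ matrix of full column rank and $M=\sum_kM_k$. To this end, they run

$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\widehat{\nabla J_k}(\boldsymbol w_{k,i-1}),\qquad 
\boldsymbol w_{k,i}=\sum_{\ell\in\mathcal N_k}A_{k\ell}\boldsymbol\psi_{\ell,i},\tag{2}
$$

where $\mathcal N_k$ consists of $k$ and its neighbors in an undirected graph. Let $\mathcal P$ be the orthogonal projector onto $\mathcal R(\mathcal U)$. The combination matrix $\mathcal A=[A_{k\ell}]$ must satisfy

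$$
\mathcal A\,\mathcal U=\mathcal U,\qquad \mathcal U^*\mathcal A=\mathcal U^*,\qquad A_{k\ell}=0\ \text{ for }\ell\notin\mathcal N_k,\tag{3}
$$

$$
\rho(\mathcal A-\mathcal P)<1.\tag{4}
$$

We call $\mathcal A$ *admissible* if it satisfies (3), and *feasible* if it also satisfies (4). By a *network* we mean a graph together with a subspace, and we call it feasible if it has a feasible matrix. These conditions originate in distributed projection [3]. Theorem 1 of [1] shows that every feasible matrix gives a mean-square error of order $\mu$, once $\mu$ is below an unspecified threshold.

For consensus problems, this threshold is well understood. A central property of diffusion is that its mean stability range does not depend on the topology [4], and tight step-size conditions are available for deterministic decentralized gradient methods [5], [6]. For general subspaces, later work has removed the bias of (2) [7], [8], and has given semidefinite tests that certify convergence for a given symmetric matrix [7]. The designs in [1], [2] also add the constraint $\mathcal A=\mathcal A^*$, in order to make (4) convex. To our knowledge, the following question has not been considered: *what is the largest step-size that a network can tolerate, over all feasible combination matrices?*

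In Section II we compute the stability range of a given matrix, which serves as a tool for the main results. In Section III we determine all values that the optimized range can take, and find a gap between $1/\delta$ and $2/\delta$. The Hermitian constraint, introduced for convenience, turns out to identify exactly the networks that retain the stability range of standard diffusion. We then show that the range can be doubly exponentially small, and that the design problem changes from convex to NP-hard at $1/\delta$. Section IV solves a five-sensor example in closed form.

Two lines of work are close to our hardness result. Without subspace constraints, the existence of a Hurwitz matrix with a symmetric sparsity pattern can be decided in polynomial time [9]; see [10] for directed patterns. On the other hand, stabilization with bounded gains is NP-hard [11], and unconstrained static output feedback was recently shown to be NP-hard as well [12], [13]. Like those reductions, ours encodes constraints through the stability of small matrices. Their results do not apply directly here, since the matrices $I-\mathcal A$ form a linear space that is closed under transposition and is specified only by a graph and a bounded number of vectors. Moreover, our reduction holds arbitrarily close to the convex regime.

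**Notation.** Data and weights lie in $\mathbb F=\mathbb R$ or $\mathbb C$. Random quantities are in boldface. We write $\rho(\cdot)$ for the spectral radius, $\mathcal R(\cdot)$ for the range, and $\mathbb 1_X$ for the indicator vector of a set $X$. Gradients and Hessians refer to the real inner product $\langle x,y\rangle=\mathrm{Re}\,\mathrm{Tr}(x^*y)$. For complex data, this rescales the step-size of [1] by a factor of two. Operators carry the spectral norm, and parameter arrays carry the Euclidean norm. The numerical radius of $T$ is the maximum of $|v^*Tv|$ over complex unit vectors.

## II. Stability range of a combination matrix

### A. Modeling conditions

We use the curvature conditions of [1], and allow the costs to change with time.

**Assumption 1** (Conditions on the costs). *At all times and all points, the block diagonal Hessian $\mathcal H=\mathrm{diag}\{\nabla^2J_k\}$ satisfies $0\le\mathcal H\le\delta I$, and $\langle x,\mathcal Hx\rangle\ge\nu\|x\|^2$ for all $x\in\mathcal R(\mathcal U)$, where $\nu>0$.*

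**Assumption 2** (Condition on the subspace). *The agents cannot be split into two nonempty groups such that $[\mathcal P]_{k\ell}=0$ whenever $k$ and $\ell$ lie in different groups.*

If Assumption 2 fails, then (1) separates into independent problems.

As in the consensus and smoothness models of [1, Remarks 1 and 4], the same network can be used with parameters of any length. Its *$L$-fold version* has basis $\mathcal U\otimes I_L$ and combination matrix $\mathcal A\otimes I_L$.

### B. Network error recursion

It is shown in [1] that the error $\widetilde{\boldsymbol w}_i=w^o-\boldsymbol w_i$ obeys

$$
\widetilde{\boldsymbol w}_i=\mathcal A(I-\mu\boldsymbol{\mathcal H}_{i-1})\widetilde{\boldsymbol w}_{i-1}-\mu\mathcal A\boldsymbol s_i+\mu\mathcal Ab.
$$

Here $\boldsymbol s_i$ is the gradient noise, $b$ collects the gradients at $w^o$, and $\boldsymbol{\mathcal H}_{i-1}$ is an averaged Hessian that satisfies Assumption 1. We therefore study

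$$
e_{i+1}=\mathcal A(I-\mu\mathcal H_i)e_i.\tag{5}
$$

Fix $\delta$. We call $\mu>0$ *safe* for $\mathcal A$ if, for every $L$ and $\nu$, there are constants $C$ and $\lambda<1$ such that all solutions of the $L$-fold version of (5) under Assumption 1 satisfy $\|e_i\|\le C\lambda^i\|e_0\|$. By Minkowski's inequality, a safe step-size keeps the mean-square error bounded whenever the noise has bounded second moments. Noise that grows with the iterate can impose further limits, even on a single agent. None of our instability results uses noise.

Let $\mu(\mathcal A)$ be the supremum of the safe step-sizes. The *critical step-size* of a feasible network is

$$
\mu^\star\triangleq\sup\{\mu(\mathcal A):\ \mathcal A\text{ feasible}\}.
$$

For a matrix $T$ with $\rho(T)<1$ and for $|z|=1$, define

$$
\Phi(z)\triangleq-\sum_{j\ge1}\left(z^jT^j+(z^jT^j)^*\right)=2I-(I-zT)^{-1}-\left((I-zT)^{-1}\right)^*,
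$$

$$
\kappa(T)\triangleq\max\Big\{1,\ \max_{|z|=1}\lambda_{\max}(\Phi(z))\Big\},\qquad
\kappa_0(T)\triangleq\max\{1,\ \lambda_{\max}(\Phi(1))\}.
$$

**Lemma 1** (Range of a given matrix). *Let $\mathcal A$ be feasible and let $T=\mathcal A-\mathcal P$.*

*(a) Every $\mu$ with $0<\mu\delta<2/\kappa(T)$ is safe.*

*(b) Under Assumption 2, if $\mu\delta>2/\kappa(T)$, then for some $L\le P+2$ there are time-varying, strongly convex quadratic costs satisfying Assumption 1 for which (5) has an exponentially growing solution. If $\mu\delta>2/\kappa_0(T)$, the costs can be chosen independent of time.*

*Hence $\mu(\mathcal A)=2/(\delta\kappa(T))$ under Assumption 2.*

*Proof.* See Appendix A. ∎

**Remark 1** (Relation to classical criteria). Part (a) is an instance of the discrete-time circle criterion; see [14], [7] for such arguments in optimization. Converses for structured time-varying perturbations with memory are classical and involve a search over diagonal scalings [15]. In part (b) the perturbations are memoryless Hessians, and (3) removes the scalings. For $r\ge1$, the condition $\kappa(T)\le r$ is the Sz.-Nagy–Foiaș condition for $T$ to have a unitary $r$-dilation [16].

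**Remark 2** (Two special values). The inequality $\Phi(z)\le rI$ is equivalent, by congruence with $I-zT$, to

$$
(r-2)(I-zT)^*(I-zT)+2I-zT-(zT)^*\ge0,\tag{6}
$$

and likewise for strict inequalities. For $r=1$ the left side equals $I-T^*T$. Thus $\kappa(T)=1$ if, and only if, $\|T\|\le1$. Taking $r=2$ shows that $\kappa(T)\le2$ if, and only if, the numerical radius of $T$ is at most one. We also note that $\kappa$ is continuous and invariant under unitary similarity, and that its value on a direct sum is the maximum over the summands.

## III. Critical step-size analysis

### A. Attainable values

**Theorem 1** (Values of the critical step-size). *Consider a feasible network satisfying Assumption 2, over either $\mathbb R$ or $\mathbb C$.*

*(a) If it has a Hermitian feasible matrix, then $\mu^\star=2/\delta$.*

*(b) Otherwise, $0<\mu^\star\le1/\delta$. Moreover, for every feasible matrix and every $\mu>1/\delta$, some $L$-fold version with $L\le P+2$ diverges for fixed, strongly convex quadratic costs satisfying Assumption 1.*

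*(c) Every number in $(0,1]\cup\{2\}$ equals $\delta\mu^\star$ for some such network with at most five agents.*

*Proof.* See Appendix B. ∎

In case (b), with $1/\delta<\mu<2/\delta$, every agent in the divergent example would converge on its own, and so would the centralized gradient projection method.

**Remark 3** (General block weights). The gap is not caused by the Kronecker form of the weights. In case (b), if $L\ge M$, then *every* feasible matrix for the basis $\mathcal U\otimes I_L$ is destabilized by fixed quadratic costs at every $\mu>1/\delta$. This is also proved in Appendix B.

### B. Worst-case networks

For the rest of this section, data and weights are real, except where stated otherwise. The next lemma embeds a prescribed space of matrices into the admissible matrices of a network. The embedding is exact, so no choice of the remaining weights can alter the embedded dynamics.

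**Lemma 2** (Embedding). *There are absolute constants $P_0$ and $\epsilon_0>0$ with the following property. Let $\mathcal S$ be a linear space of real $n\times n$ matrices that are block diagonal, with fixed blocks of size at most three. Assume that $\mathcal S$ is closed under transposition. Assume also that it is given by homogeneous equations in the block entries, with integer coefficients of magnitude at most $h$, where each equation involves at most four entries and each entry occurs in at most six equations.*

*Then one can construct, in polynomial time, a connected network of $O(n)$ agents with $M_k=1$ that satisfies Assumption 2. Its basis $\mathcal U$ has $P_0$ columns and integer entries of magnitude $O(hn)$. It contains disjoint sets $X_1,\dots,X_n$ of four agents each such that, with $\mathcal Z=\frac12[\mathbb 1_{X_1},\dots,\mathbb 1_{X_n}]$:*

*(a) $\mathcal U^\top\mathcal Z=0$, and every vector in $\mathcal R(\mathcal U)$ has at least half of its squared norm outside $\bigcup_iX_i$.*

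*(b) Every admissible $\mathcal A$ satisfies $\mathcal A\mathcal Z=\mathcal Z(I-B)$ for some $B\in\mathcal S$.*

*(c) If $B\in\mathcal S$ has entries of magnitude at most $\epsilon_0$, then there is an admissible $\mathcal A$ for which $\mathcal A-\mathcal P$ is orthogonally similar to $\mathrm{diag}\{I-B,T'\}$ with $\|T'\|<1$.*

*Proof.* See Appendix C. ∎

**Theorem 2** (Doubly exponential step-sizes).

*(a) For every $n\ge2$, there is a feasible connected network with $O(n)$ agents, $M_k=1$, $P=P_0$, and an integer basis with entries $O(n)$, together with fixed quadratic costs with $\delta=1$ and $\nu=1/2$, such that*

$$
\rho\big(\mathcal A(I-\mu\mathcal H)\big)>1\quad\text{for every feasible }\mathcal A\text{ and every }\mu\ge8\cdot2^{-2^n}.
$$

*(b) Every feasible network whose basis has integer entries of at most $\tau$ bits satisfies $\delta\mu^\star\ge2^{-\tau M^{O(M^2)}}$.*

*Proof.* See Appendix D. ∎

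Part (a) uses scalar parameters and a single set of time-invariant costs, so it lies entirely within the model of [1]. The threshold in Theorem 1 of [1] can therefore be doubly exponentially small for all feasible matrices at once. The statement concerns the limit $i\to\infty$, and we do not claim that the divergence is fast. Part (b) shows that two exponentials are the worst case.

### C. Complexity of the design

For $0<c\le2$, the *design problem at level $c$* asks for a feasible $\mathcal A$ with $\mu(\mathcal A)\ge c/\delta$.

**Theorem 3** (Complexity threshold). *Consider networks satisfying Assumption 2.*

*(a) For $1<c\le2$, the design problem is solvable if, and only if, some Hermitian admissible matrix satisfies the linear matrix inequalities $-I<\mathcal A-\mathcal P<I$. Every such matrix is a solution.*

*(b) For $c=1$, let $\mathcal C$ be the compact convex set of admissible matrices with numerical radius at most one. All solutions lie in $\mathcal C$. If a solution exists, then almost every point of $\mathcal C$, relative to its affine hull, is a solution.*

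*(c) For every fixed $0<c<1$, it is NP-hard to distinguish networks on which the design problem is solvable from networks with no feasible matrix. This holds with $M_k=1$, $P=P_0$, and polynomially bounded integer entries in $\mathcal U$.*

*Parts (a) and (b) also hold for complex weights.*

*Proof.* See Appendix E. ∎

Thus the real feasibility problem (3)–(4) is strongly NP-hard, even for subspaces of bounded dimension.

## IV. Distributed plane fitting over five sensors

Place sensors $1,2,3,4$ in order at the corners of a square, and sensor $5$ at its center. Link each corner to the two adjacent corners and to the center. The samples of an affine field are the vectors satisfying

$$
w_1+w_3=w_2+w_4=\beta w_5\tag{7}
$$

with $\beta=2$. Other values $\beta>0$ describe a central sensor with a different gain. The orthogonal complement of (7) is spanned by the unit vectors

$$
x=\frac{\mathrm{col}\{1,0,1,0,-\beta\}}{\sqrt{2+\beta^2}},\qquad y=\frac{\mathrm{col}\{0,1,0,1,-\beta\}}{\sqrt{2+\beta^2}},\qquad \gamma\triangleq x^\top y=\frac{\beta^2}{2+\beta^2}.
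$$

The first two conditions in (3) make $I-\mathcal A$ a combination of $xx^\top$, $xy^\top$, $yx^\top$, and $yy^\top$. The missing links $\{1,3\}$ and $\{2,4\}$ remove the first and last terms. The admissible matrices are therefore

$$
\mathcal A=I-a\,xy^\top-b\,yx^\top,\qquad a,b\in\mathbb F.\tag{8}
$$

**Theorem 4** (Five-sensor network). *For real or complex weights, this network satisfies Assumption 2 and has $\mu^\star=\gamma/\delta$. The optimum is attained by the real weights with $a+b=2/\gamma$ and $ab=-1/(1-\gamma^2)$, for which $\mathcal A^2=\mathcal P$.*

*Proof.* See Appendix F. ∎

For affine fields, $\mu^\star=2/(3\delta)$. The sensors can compute the exact projection in two exchanges, yet they retain only one third of the centralized step-size range. Much of this loss persists without time variation. Appendix F also shows that fixed costs destabilize an $L$-fold version of every real feasible matrix once $\mu\delta\ge2\gamma/(1+\gamma)$, which is $4/5$ for affine fields.

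## V. Conclusion

We determined the possible values of the largest stable step-size of a subspace-constrained network. A network keeps the full range $2/\delta$ when it admits Hermitian weights, and loses at least half of it otherwise. Below $1/\delta$, the design of real weights is NP-hard and the range can be doubly exponentially small. We have not determined whether these last two results hold for complex weights, nor the smallest subspace dimension for which they hold.

## Appendix A: Proof of Lemma 1

Write $c=\mu\delta$ and $\kappa=\kappa(T)$.

**Part (a).** Since $\kappa(T\otimes I_L)=\kappa$, it suffices to treat $L=1$. Put $g_i=\mu\mathcal H_ie_i$. Assumption 1 gives

$$
\|g_i\|^2\le c\,\langle g_i,e_i\rangle.\tag{9}
$$

Let bars and checks denote the components in $\mathcal R(\mathcal U)$ and in its orthogonal complement. By (3) and (5),

$$
\bar e_{i+1}=\bar e_i-\bar g_i,\qquad \check e_i=T^i\check e_0+f_i,\qquad f_i=-\sum_{j=1}^iT^j\check g_{i-j}.\tag{10}
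$$

The first relation gives $2\langle\bar g_i,\bar e_i\rangle=\|\bar e_i\|^2-\|\bar e_{i+1}\|^2+\|\bar g_i\|^2$. With $\hat g(z)=\sum_{i<n}\check g_iz^i$, Parseval's identity gives

$$
2\sum_{i<n}\langle\check g_i,f_i\rangle=\int_{|z|=1}\hat g(z)^*\Phi(z)\hat g(z)\,\frac{|dz|}{2\pi}\le\kappa\sum_{i<n}\|\check g_i\|^2.
$$

Let $S_n=\sum_{i<n}\langle g_i,e_i\rangle$ and $C_0^2=\sum_{i\ge0}\|T^i\|^2$. Adding the two components, and using $\kappa\ge1$, (9), and the Cauchy–Schwarz inequality, we obtain

$$
(2-c\kappa)S_n\le\|e_0\|^2+2C_0\|e_0\|\sqrt{cS_n}.
$$

Since $c\kappa<2$, the sums $S_n$ are bounded by a constant times $\|e_0\|^2$. The same holds for $\sum\|g_i\|^2$ by (9), and for $\sum\|\check e_i\|^2$ by (10), because $\sum\|T^j\|<\infty$. Furthermore,

$$
\nu\|\bar e_i\|^2\le\langle\bar e_i,\mathcal H_i\bar e_i\rangle\le2\mu^{-1}\langle g_i,e_i\rangle+2\delta\|\check e_i\|^2.
$$

Hence $\sum_{i\ge0}\|e_i\|^2\le C_1\|e_0\|^2$, with $C_1>1$ independent of the Hessian sequence. Applying this from time $n$, the tail $E_n=\sum_{i\ge n}\|e_i\|^2$ satisfies $E_{n+1}=E_n-\|e_n\|^2\le(1-1/C_1)E_n$. This proves uniform exponential decay.

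**Part (b).** If $c>2$, take $\mathcal H=\delta I$ and $0\ne e_0\in\mathcal R(\mathcal U)$. Otherwise $\kappa>1$, and there are a point $z$ on the unit circle and a unit vector $v\in\mathbb C^M$ with $\Phi(z)v=\kappa v$. Since $\mathcal P\Phi(z)=0$, we have $\mathcal Pv=0$. Put $y=-\sum_{j\ge1}z^jT^jv$, so that $\langle v,y\rangle=\kappa/2$.

We write an $L$-fold state as an array with $M$ rows, on which $\mathcal A$ acts from the left. A subscript $k$ selects the rows of agent $k$. For $F\in\mathbb F^{M\times P}$ with $\mathcal PF=0$, set

$$
X=\Big[\ \mathcal U-\epsilon^2\sum_{j\ge1}T^jF,\ \ \epsilon y\ \Big],\qquad G=\big[\ \epsilon^2F,\ \ \epsilon v\ \big].
$$

When $\mathbb F=\mathbb R$, the last column stands for two real columns, its real and imaginary parts. Let $R$ multiply that column by $\bar z$. This is an orthogonal map that acts on each agent separately and commutes with $\mathcal A$. Substitution gives $\mathcal A(X-G)=RX$ and

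$$
c\langle G_k,X_k\rangle-\|G_k\|^2=\epsilon^2\big(q_k+c\langle F_k,\mathcal U_k\rangle\big)+O(\epsilon^3),\qquad q_k\triangleq c\langle v_k,y_k\rangle-\|v_k\|^2.\tag{11}
$$

Note that $\sum_kq_k=c\kappa/2-1>0$.

We now use $F$ to spread this surplus over all agents. A vector $d\in\mathbb R^N$ is orthogonal to the range of $F\mapsto(\langle F_k,\mathcal U_k\rangle)_k$ exactly when $D=\mathrm{diag}\{d_kI_{M_k}\}$ leaves $\mathcal R(\mathcal U)$ invariant. Since $D$ is Hermitian, this means $D\mathcal P=\mathcal PD$. By Assumption 2, it holds exactly when $d$ is constant. The range therefore consists of all vectors with zero sum. We can thus choose $F$ so that every bracket in (11) equals $(c\kappa/2-1)/N$. Fix $\epsilon>0$ so small that (11) is positive for every $k$.

For $r>1$, put $X'=X/r$ and $G'=X'-(X-G)$. Then $\mathcal A(X'-G')=rRX'$. If $r$ is close to one, the strict inequalities persist, and they can be written as

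$$
\|G'_k-\tfrac c2X'_k\|<\tfrac c2\|X'_k\|.
$$

Two vectors of equal length in a real Euclidean space are related by a self-adjoint orthogonal map. Hence $G'_k=\frac c2(I+\theta_kQ_k)X'_k$ for such a map $Q_k$ and some $0\le\theta_k<1$. Set $\mathcal H=\mathrm{diag}\{\frac\delta2(I+\theta_kQ_k)\}$. Then $0<\mathcal H<\delta I$ and $\mu\mathcal HX'=G'$.

The Hessians $\mathcal H_i=R^i\mathcal HR^{-i}$ are block diagonal and have a common spectrum, and $e_i=r^iR^iX'$ solves (5). If $c\kappa_0(T)>2$, the same construction applies with $z=1$ and $\kappa_0(T)$ in place of $\kappa$. Then $R=I$ and the costs are fixed.

## Appendix B: Proof of Theorem 1 and Remark 3

By Lemma 1, $0<\mu^\star\le2/\delta$. A Hermitian feasible matrix has $\|T\|<1$, so $\kappa(T)=1$. This proves (a).

Suppose that some feasible matrix has $\kappa_0(T)<2$. By (6), $2I-T-T^*>0$. Hence $\mathcal L=2I-\mathcal A-\mathcal A^*$ is positive semidefinite with null space $\mathcal R(\mathcal U)$. It respects the graph, because links are undirected. For small $\epsilon>0$, the matrix $I-\epsilon\mathcal L$ is then Hermitian and feasible. In case (b), every feasible matrix therefore has $\kappa_0(T)\ge2$, and Lemma 1(b) applies.

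For (c), consensus on two linked agents gives the value $2$, and Theorem 4 gives all values in $(0,1)$. For the value $1$, take four agents with every link except $\{1,2\}$. Let the orthogonal complement of $\mathcal R(\mathcal U)$ have the orthonormal basis

$$
x=\tfrac12\mathrm{col}\{1,1,-1,-1\},\qquad y=\tfrac1{\sqrt2}\mathrm{col}\{0,0,1,-1\}.
$$

The first row of $\mathcal P$ has no zero entry, so Assumption 2 holds. Given the first two conditions in (3), the missing link is equivalent to $x^\top Tx=1$. This excludes Hermitian feasible matrices. However, $T=(x-y)(x+y)^\top$ satisfies this condition, with $T^2=0$ and $\|T\|=2$. For a matrix with $T^2=0$, the largest eigenvalue of $\Phi(z)=-zT-(zT)^*$ is $\|T\|$. Thus $\kappa(T)=2$ and $\delta\mu^\star=1$.

We turn to Remark 3. A Hermitian feasible matrix for $\mathcal U\otimes I_L$ has a principal submatrix that is Hermitian and feasible for $\mathcal U$. So, in case (b), every feasible matrix for $\mathcal U\otimes I_L$ has $\kappa_0(T)\ge2$, where $T$ now acts on $\mathbb F^{M\times L}$.

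Let $v\in\mathbb F^{M\times L}$ be a unit eigenvector for the largest eigenvalue of $\Phi(1)$. Its rank is at most $M-P\le L-P$. Choose $Q\in\mathbb F^{L\times P}$ with $Q^*Q=I$ and $vQ=0$, and put

$$
G=\epsilon v+\epsilon^2FQ^*,\qquad X=\mathcal UQ^*-\sum_{j\ge1}T^jG.
$$

Then $\mathcal A(X-G)=X$. Since $\langle v_k,\mathcal U_kQ^*\rangle=0$ for every $k$, expansion (11) holds again, with $y=-\sum_{j\ge1}T^jv$. The rest of Appendix A applies with $R=I$.

## Appendix C: Proof of Lemma 2

We first build an inner graph of bounded degree and impose linear rules on matrices that respect it. We then enforce all rules with a bounded number of additional agents.

**The inner graph.** It has three kinds of agents.

- For each index $i$, the set $X_i=\{i^1,i^2,i^3,i^4\}$ forms a path. If $i\ne j$ belong to the same block, then $i^a$ is linked to $j^a$ for each $a$.
- For each position $(i,j)$ in a block, including $i=j$, and each $a\in\{1,2,3\}$, an agent $p^a_{ij}$ is linked to $i^a$ and $i^{a+1}$.
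- For each defining equation $\sum\gamma_{ij}B_{ij}=0$, an agent $q$ is linked to $p^1_{ij}$ for the positions that occur in it.

All degrees are at most ten, and no neighborhood $\mathcal N_k$ in this graph contains a whole set $X_i$.

For a matrix $K$ respecting the inner graph, put $\sigma^a_{ij}=\sum_bK[i^a,j^b]$. The *rules* are

$$
K[i^a,p^a_{ij}]=\sigma^a_{ij},\qquad K[i^{a+1},p^a_{ij}]=-\sigma^{a+1}_{ij},\tag{12}
$$

$$
K[p^a_{ij},i^a]+K[p^a_{ij},i^{a+1}]=0,\qquad K[p^1_{ij},q]=K[p^1_{ij},i^1]\ \ \text{for each }q\text{ linked to }p^1_{ij},\tag{13}
$$

$$
\textstyle\sum\gamma_{ij}K[q,p^1_{ij}]=0\quad\text{for each }q.\tag{14}
$$

Each rule concerns a single row $k$, which we call its owner. Each agent owns at most seven rules. Let $Z$ be the restriction of $\mathcal Z$ to the inner agents.

Suppose that both $K$ and $K^\top$ obey the rules. Then (12) for $K$ and the first rule of (13) for $K^\top$ show that $\sigma^a_{ij}$ does not depend on $a$. Call it $B_{ij}$. The second rule of (13) for $K^\top$ gives $K[q,p^1_{ij}]=B_{ij}$, so $B\in\mathcal S$ by (14). The vector $K\mathbb 1_{X_j}$ vanishes at the agents $p$ by (13), and at the agents $q$ by sparsity. Therefore

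$$
KZ=ZB.\tag{15}
$$

Conversely, for $B\in\mathcal S$, define $K(B)$ by the following entries on the diagonal and on links, with all others zero:

$$
K[i^a,j^a]=K[i^a,p^a_{ij}]=-K[i^{a+1},p^a_{ij}]=K[q,p^1_{ij}]=B_{ij},
$$

$$
K[p^a_{ij},i^a]=-K[p^a_{ij},i^{a+1}]=K[p^1_{ij},q]=B_{ji}.
$$

This matrix obeys the rules. So does $K(B)^\top=K(B^\top)$, because $B^\top\in\mathcal S$. Also, $\|K(B)\|\le11\max|B_{ij}|$.

Let $K_0$ be the direct sum of the path Laplacians on the sets $X_i$ and the identity on the other inner agents. It is symmetric and obeys the rules. Moreover, $K_0Z=0$, $\|K_0\|\le4$, and $y^\top K_0y\ge\frac12\|y\|^2$ whenever $Z^\top y=0$.

**Enforcing the rules.** A rule owned by $k$ has the form $[Kr]_k=0$, where $r\neq0$ is an integer vector supported on $\mathcal N_k$. For each $X_i$ that meets $\mathcal N_k$, alter $r$ at one agent of $X_i\setminus\mathcal N_k$ so that its sum over $X_i$ vanishes. The rule is unchanged, $Z^\top r=0$, and $r$ is supported within distance four of $k$.

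Color the rules so that distinct rules whose owners are within distance five have different colors. By the degree bound, greedy coloring needs fewer than $P_0$ colors, for an absolute constant $P_0$. Form a matrix $W'$ with one column for each of $P_0$ colors. The column of a used color is the sum of its vectors $r$. The column of an unused color equals $(1,1,-1,-1)$ on each $X_i$ and $1$ elsewhere. If a rule $r$ owned by $k$ has color $s$, then the other vectors of that color vanish on $\mathcal N_k$, and so

$$
[KW']_{ks}=[Kr]_k.\tag{16}
$$

Add one *hub* agent for each color. Link hub $s$ to all other hubs, and to every inner agent that owns no rule of color $s$. A hub of an unused color makes the graph connected. Let $d=O(hn)$ be the sum of the absolute entries of $W'$, and put

$$
W=W'/d,\qquad \mathcal U=\begin{bmatrix}W'\\ dI_{P_0}\end{bmatrix},\qquad V=\begin{bmatrix}I\\-W^\top\end{bmatrix}.
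$$

Since $W^\top Z=0$ and $\|W\|\le1$, part (a) holds.

If a diagonal matrix $\mathrm{diag}\{D_1,D_2\}$ commutes with $\mathcal P$, then $D_1W=WD_2$. Now $W$ has no zero column and has one column with no zero entry. The diagonal matrix is therefore a multiple of the identity, which proves Assumption 2.

The columns of $V$ are a basis of $\mathcal R(\mathcal U)^\perp$. Thus the first two conditions in (3) hold exactly when

$$
I-\mathcal A=VKV^\top=\begin{bmatrix}K&-KW\\-W^\top K&W^\top KW\end{bmatrix}
$$

for some $K$. By (16), the sparsity condition holds exactly when $K$ respects the inner graph and both $K$ and $K^\top$ obey the rules. Since $V^\top\mathcal Z=Z$ and $VZ=\mathcal Z$, part (b) follows from (15).

**The remaining modes.** Put $\theta=1/200$, $\epsilon_0=\theta/44$, and $K=K(B)+\theta K_0$. The resulting $\mathcal A$ is admissible, with $\mathcal A\mathcal Z=\mathcal Z(I-B)$ and $\mathcal A^\top\mathcal Z=\mathcal Z(I-B^\top)$. Hence $\mathcal A$ leaves invariant $\mathcal R(\mathcal U)$, $\mathcal R(\mathcal Z)$, and the orthogonal complement of their sum.

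For $x\ne0$ in this complement, $y=V^\top x$ is nonzero and $Z^\top y=0$. We have $y^\top Ky\ge\frac\theta4\|y\|^2$, $\|K\|\le5\theta$, and $\|V\|^2\le2$. Therefore

$$
\|\mathcal Ax\|^2=\|x\|^2-2y^\top Ky+\|VKy\|^2\le\|x\|^2-\big(\tfrac\theta2-50\theta^2\big)\|y\|^2<\|x\|^2.
$$

This proves (c).

## Appendix D: Proof of Theorem 2

**Part (a).** We combine Khachiyan's repeated-squaring example from semidefinite programming (see [17]) with a block that is stabilized by rotation and destabilized by damping, a classical effect in mechanics [18]. Let $\mathcal S$ consist of the direct sums of

$$
\begin{bmatrix}s_{j+1}&s_j\\s_j&t\end{bmatrix}\quad(0\le j<n),\qquad 
\Theta=\begin{bmatrix}-t&\omega&0\\-\omega&-t&2\omega\\0&-2\omega&3t\end{bmatrix},
$$

where $s_0=2t$ and $t,\omega,s_1,\dots,s_n$ are free. Transposition changes the sign of $\omega$. Equating the repeated entries along chains gives equations of the type required in Lemma 2, with $h=3$. We use the network given by that lemma.

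Take $t=1$, $s_{j+1}=s_j^2+1$, and $\omega=3/2$. The symmetric blocks are positive definite. The characteristic polynomial of $\Theta$ is $\lambda^3-\lambda^2+\frac{25}4\lambda-\frac34$, whose roots have positive real parts by the Routh–Hurwitz test. A small positive multiple $B$ of this matrix has $\rho(I-B)<1$. By Lemma 2(c), the network is feasible.

Now let $\mathcal A$ be any feasible matrix. The matrix $B$ of Lemma 2(b) satisfies $\rho(I-B)<1$. Its symmetric blocks therefore have eigenvalues in $(0,2)$. This gives $t>0$, $s_{j+1}/t>(s_j/t)^2$, and $s_n<2$. Since $s_0/t=2$,

$$
0<t<2\cdot2^{-2^n}.\tag{17}
$$

Also $\det\Theta=t(3t^2-\omega^2)>0$, so $\omega^2<3t^2$.

Let $X$ be the set of four agents attached to the first index of $\Theta$. Take $J_k=0$ for $k\in X$, and $J_k(w_k)=\frac12w_k^2$ otherwise. By Lemma 2(a), Assumption 1 holds with $\delta=1$ and $\nu=1/2$.

On the three columns of $\mathcal Z$ that belong to $\Theta$, the matrix $\mathcal A(I-\mu\mathcal H)$ acts as $(I-\Theta)\Delta$, where $\Delta=\mathrm{diag}\{1,1-\mu,1-\mu\}$. Its characteristic polynomial $\chi$ satisfies

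$$
\chi(1)=-t\mu^2+\mu(1-\mu)(\omega^2-2t^2)+(1-\mu)^2t(3t^2-\omega^2)\le t\mu^2(-1+2\xi+3\xi^2),
$$

where $\xi=t|1-\mu|/\mu$. For $\mu\ge8\cdot2^{-2^n}$, (17) gives $\xi\le\max\{t/\mu,t\}\le1/4$. Thus $\chi(1)<0$, and there is a real eigenvalue larger than one.

**Part (b).** We use the following result [19]. If a system of strict polynomial inequalities in $k$ variables, of degree at most $d$ and with integer coefficients of at most $\tau'$ bits, has a real solution, then it has a rational solution of bit size $\tau'd^{O(k)}$.

The admissible matrices have an affine parametrization with at most $M^2$ parameters and rational coefficients of $\tau M^{O(1)}$ bits. The entries of $\mathcal P$ obey the same bound. Feasibility is equivalent to the existence of parameters and a symmetric $Q$ with

$$
Q>I,\qquad Q-T^\top QT>I.
$$

Taking leading principal minors gives strict inequalities of degree at most $3M$ in $O(M^2)$ variables. Hence there is a solution with $q=\|Q\|\le2^{\tau M^{O(M^2)}}$.

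For this solution $T^\top QT\le(1-1/q)Q$, so $\|T^j\|\le\sqrt q\,(1-1/(2q))^j$. Summing over $j$ gives $\kappa(T)\le4q^{3/2}$. Lemma 1(a) completes the proof.

## Appendix E: Proof of Theorem 3

Part (a) follows from Theorem 1, Lemma 1, and Remark 2.

**Part (b).** By Lemma 1 and Remark 2, the solutions are the feasible members of $\mathcal C$. Since $I\in\mathcal C$, every relative interior point has the form $\mathcal A=\theta I+(1-\theta)\mathcal A'$ with $\mathcal A'\in\mathcal C$ and $0<\theta<1$. All of its eigenvalues other than $1$ lie in the open unit disk. It is therefore feasible unless $\det(I-\mathcal A+\mathcal P)=0$. If a solution exists, this polynomial is not identically zero on the affine hull of $\mathcal C$, so its zero set has measure zero.

**Part (c).** We reduce from the NP-complete problem of two-coloring a 3-uniform hypergraph [20]. Given a family of three-element sets, one must assign signs to the elements so that no set receives three equal signs.

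Define

$$
\Gamma_\sigma(t,a,b)=\begin{bmatrix}-\sigma t&b&0\\-b&t&a\\0&-a&t\end{bmatrix}.
$$

Its trace and determinant are

$$
\mathrm{Tr}\,\Gamma_\sigma=(2-\sigma)t,\qquad \det\Gamma_\sigma=t\big(b^2-\sigma(t^2+a^2)\big).\tag{18}
$$

*Choice of constants.* Put $\epsilon=\min\{1/82,\epsilon_0/4\}$, and consider

$$
T_\sigma=I-\epsilon\Gamma_\sigma(1,a,b),\qquad |a|=1,\quad 2\le|b|\le4.\tag{19}
$$

For a complex unit vector $v$, put $s=(|v_2|^2+|v_3|^2)^{1/2}$. Then $v^*\Gamma_0v$ has real part $s^2$ and imaginary part of magnitude at most $8s+s^2\le9s$. Hence

$$
|v^*T_0v|^2\le1-2\epsilon s^2+82\epsilon^2s^2\le1-\epsilon s^2.
$$

A vector with $s=0$ is not an eigenvector, because $b\ne0$. Thus $\rho(T_0)<1$, and $\kappa(T_0)\le2$ by Remark 2.

The pairs $(a,b)$ in (19) form a compact set, and $2/c>2$. By continuity, there is an integer $m\ge1$, depending only on $c$, such that for $\sigma=m^{-2}$ all matrices (19) satisfy

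$$
\rho(T_\sigma)<1,\qquad\kappa(T_\sigma)<2/c.\tag{20}
$$

*The instance.* Introduce a variable $t$ and a variable $x_u$ for each element $u$. For each set $C$ in the family, write $x_C=\sum_{u\in C}x_u$. Let $\mathcal S$ consist of the direct sums of the blocks

$$
\Gamma_\sigma\big(t,\ x_C,\ 3x_u-\tfrac jm\,x_C\big),\qquad u\in C,\quad j=-m,\dots,m,
$$

over all $C$. Transposition replaces $x$ by $-x$.

To describe $\mathcal S$ by equations, first impose the shape of $\Gamma_\sigma$ on each block, with parameters $t_{Cuj},a_{Cuj},b_{Cuj}$. Next, equate along chains all the $t_{Cuj}$, all the $a_{Cuj}$ with the same $C$, and all the $b_{Cu0}$ with the same $u$. Finally, impose

$$
m(b_{Cuj}-b_{Cu,j+1})=a_{Cuj}\quad(j<m),\qquad \sum_{u\in C}b_{Cu0}=3a_{Cu_00}\quad\text{for one }u_0\in C.
$$

Each equation has at most four entries, each entry occurs at most six times, and the coefficients depend only on $c$. Lemma 2 produces a network in polynomial time.

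*A coloring gives a design.* Take $t=\epsilon$ and $x_u=\pm\epsilon$ according to the coloring. Then $|x_C|=\epsilon$, so every block of $I-B$ has the form (19). By Lemma 2(c) and (20), there is a feasible matrix with $\kappa(T)<2/c$. By Lemma 1(a), it solves the design problem.

*A feasible matrix gives a coloring.* By Lemma 2(b), some $B\in\mathcal S$ has all eigenvalues in the open right half-plane. Each of its blocks has positive trace and determinant. By (18),

$$
\big|3x_u-\tfrac jm\,x_C\big|>\tfrac1m|x_C|\qquad\text{for all }u\in C\text{ and }|j|\le m.
$$

It follows that $3|x_u|>|x_C|$ for all $u\in C$. In particular, $x_u\ne0$. If the three variables of $C$ had the same sign, the one of smallest magnitude would violate this inequality. The signs of the $x_u$ therefore form a valid coloring.

## Appendix F: Proof of Theorem 4

We have $I-\mathcal P=(1-\gamma^2)^{-1}\big(xx^\top+yy^\top-\gamma(xy^\top+yx^\top)\big)$. Its entries $(k,5)$ are nonzero, so Assumption 2 holds. In what follows, all matrices are restricted to the plane spanned by $x$ and $y$. Let $S$ be the Hermitian part of $I-T$, and put $\alpha=\frac12\mathrm{Re}(a+b)$.

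By (8), the quadratic form of $S$ takes the values $\alpha(\gamma\pm1)$ on the orthonormal vectors $(x\pm y)/\|x\pm y\|$. For real weights, these are eigenvectors. For a feasible matrix, $\mathrm{Tr}\,S=2\alpha\gamma>0$, and so

$$
\lambda_{\max}(S)-\lambda_{\min}(S)\ge\gamma^{-1}\,\mathrm{Tr}\,S.\tag{21}
$$

**Attainment.** The matrix $I-T$ has trace $\gamma(a+b)$ and determinant $-ab(1-\gamma^2)$. For the stated weights these equal $2$ and $1$, so $T^2=0$. The eigenvalues of $\Phi(z)$ then do not depend on $z$, and those of $\Phi(1)=2S-2I$ are $\pm2/\gamma$. Thus $\kappa(T)=2/\gamma$.

**Optimality.** We show that every complex $2\times2$ matrix with $\rho(T)<1$ and $\kappa(T)\le2(1+\eta)$, where $\eta\ge0$, satisfies

$$
\lambda_{\max}(S)-\lambda_{\min}(S)\le(1+\eta)\,\mathrm{Tr}\,S.\tag{22}
$$

Since $\gamma<1$, (21) and (22) give $\kappa(T)\ge2/\gamma$ for every feasible matrix, and Lemma 1 then gives $\mu^\star=\gamma/\delta$.

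Put $T$ in Schur form, with eigenvalues $\lambda_1,\lambda_2$ and off-diagonal entry $\xi$. The determinant of $2(1+\eta)I-\Phi(z)$ is nonnegative, which gives

$$
|\xi|^2\le4\prod_{j=1}^2\Big(1-\mathrm{Re}(z\lambda_j)+\eta|1-z\lambda_j|^2\Big),\qquad|z|=1.\tag{23}
$$

Choose $z$ to minimize $\prod_j(1-\mathrm{Re}(z\lambda_j))$ on the unit circle. Put $u_j=1-\mathrm{Re}(z\lambda_j)>0$ and $m_j=2/u_j-1$. Stationarity gives $\mathrm{Im}(z\lambda_1)=su_1$ and $\mathrm{Im}(z\lambda_2)=-su_2$ for some real $s$.

Rotating $z$ through the angle $2\arctan t$ and using minimality, we find

$$
(1+2st+m_1t^2)(1-2st+m_2t^2)\ge(1+t^2)^2\qquad\text{for all real }t.
$$

Equivalently, the polynomial

$$
(m_1+m_2-2-4s^2)+2s(m_2-m_1)t+(m_1m_2-1)t^2
$$

is nonnegative. Its constant and quadratic coefficients are then nonnegative, and the discriminant condition reads

$$
s^2\big((m_1+m_2)^2-4\big)\le(m_1+m_2-2)(m_1m_2-1).
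$$

Hence $s^2(m_1+m_2+2)\le m_1m_2-1$. This also holds when $m_1+m_2=2$, since then $s=0$. In terms of the $u_j$, it states that $(1+s^2)(u_1+u_2)\le2$.

The factors in (23) equal $u_j\big(1+\eta(1+s^2)u_j\big)$. Put $d_j=1-\mathrm{Re}\,\lambda_j>0$. The arithmetic–geometric mean inequality and the choice of $z$ give

$$
|\xi|^2\le4(1+\eta)^2u_1u_2\le4(1+\eta)^2d_1d_2.
$$

The squared difference of the eigenvalues of $S$ is therefore

$$
(d_1-d_2)^2+|\xi|^2\le(1+\eta)^2(d_1+d_2)^2,
$$

which is (22).

**Fixed costs.** For real feasible weights, the symmetric part of $(I-T)^{-1}$ is the adjugate of $S$ divided by $\det(I-T)$. Its eigenvalues are thus proportional to $\gamma\pm1$. Their sum is $\sum_j\mathrm{Re}\,(1-\lambda_j)^{-1}>1$, so the smaller one is below $(\gamma-1)/(2\gamma)$. Hence $\kappa_0(T)>(1+\gamma)/\gamma$, and Lemma 1(b) gives the last claim of Section IV.
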